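# A Sharp Strong-Convexity Threshold for Global Convergence of Parameter Coaching in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Knowledge-Aware Parameter Coaching (KAPC) trains personalized models together with layer-wise aggregation weights. Zhi *et al.* state that it reaches a global optimum at rate $O(1/k)$ for convex losses. We show that convexity is not sufficient, and we find the worst-case condition that is. We consider their objective with the squared Euclidean coaching loss and unconstrained weights, minimized by exact alternating gradient steps. For a smooth, $\mu$-strongly convex loss, there is an explicit threshold $\mu_c$ such that, from every initial point, the error decays linearly if $\mu>\mu_c$ and as $O(1/k^2)$ if $\mu=\mu_c$. If $0<\mu<\mu_c$, the error is at most an explicit floor plus $O(1/k)$. The threshold is sharp for all client weights. Examples with equal client weights attain the exponent 2, and attain the floor within a factor $9/2$. Below the threshold, KAPC started from the locally trained models has a limiting error bound that no polynomial-time algorithm improves in the worst case by more than an absolute factor, unless P = NP.

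**Index Terms**—Federated Learning, Personalization, Biconvex Optimization, Global Convergence.

## 1 Introduction

Federated Learning (FL) lets edge devices train a model while keeping their data [2]. When the devices hold different distributions, Personalized Federated Learning (pFL) gives each of them its own model, and the server must decide how much each client should borrow from the others. The KAPC method of Zhi *et al.* [1] learns this decision for every layer. It stores the aggregation weights in a relationship cube and updates the cube and the models in turn.

The main theorem of [1] states an $O(1/k)$ rate to the global optimum for convex losses. Three issues remain. First, the objective is convex in each block but not jointly convex, so the convex theory of block descent does not apply. We show that the stated conclusion can fail even for strongly convex quadratics. Second, it is then unclear when a global guarantee holds, how fast the convergence is, and whether another algorithm could do better. Finally, the clients in [1] treat their regularizers as constants, which is not a gradient step on the joint objective.

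We address these issues by eliminating the cube and bounding the non-convexity of the remaining penalty at all scales. Throughout, the losses are smooth, the gradients are exact, and the coaching loss is the squared Euclidean distance. Our contributions are the following.

- For alternating gradient descent with unconstrained weights and a $\mu$-strongly convex loss, we prove a global linear rate above an explicit threshold $\mu_c$ and an $O(1/k^2)$ rate at it. Below it, we prove an $O(1/k)$ rate up to an explicit error floor. The case $\mu=0$ also requires bounded iterates.
- We prove that $\mu_c$ cannot be lowered for any client weights. For equal client weights and layers with at least $N-1$ parameters, where $N$ is the number of clients, we match the $1/k^2$ rate and the floor for $\mu>0$ by lower bounds.
- For $0<\mu<\mu_c$, we prove that a suitably initialized KAPC has the best limiting error achievable in polynomial time, in the worst case and up to an absolute constant, unless P = NP.
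- For frozen regularizers, with the server solving exactly for weights that sum to one, we identify the potential that is actually decreased. We prove linear convergence to its minimum under a second sharp strong-convexity condition.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 gives the convergence theorem, Section 5 the lower bounds, and Section 6 the analysis of frozen regularizers. Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

### 2.1 Personalized Federated Learning with Adaptive Aggregation

pFedLA [3] generates layer-wise weights with a hypernetwork. FedAMP [4] has a global $O(k^{-1/2})$ rate when its collaboration penalty is assumed convex, and a stationarity guarantee otherwise. Zantedeschi *et al.* [5] alternate between models and a collaboration graph and give rates for the two subproblems. Fermanian *et al.* [6] prove statistical guarantees for estimated weights. Some multi-task methods learn task relationships through objectives that are jointly convex, possibly after a change of variables [7], [8]. None of these results gives global optimality for the objective of [1].

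### 2.2 Block Coordinate Descent

The $O(1/k)$ bound of Beck and Tetruashvili [9] and the refined worst-case bounds of Kamri *et al.* [10] require joint convexity. Without it, the theory of Bolte *et al.* [11] gives convergence to a critical point. To our knowledge, this is the strongest existing guarantee that applies to KAPC. We use two standard tools: elimination of a least-squares block [12], and gradient-dominance inequalities of Polyak–Łojasiewicz type [13].

### 2.3 Non-convex Penalties

Offsetting a non-convex penalty by a strongly convex loss is an idea that goes back to Blake and Zisserman [14]. It has been developed for functions of singular values in [15], [16]. In one dimension our penalty is the Geman–McClure function, whose representation by an auxiliary weight is classical [17]. Chen *et al.* [18] prove hardness of approximation for concave sparsity penalties. Section 6 uses the reweighted least-squares majorization of the log-determinant [19] and the usual analysis of surrogate minimization [20].

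The KAPC penalty is in general not a function of singular values alone, so the criteria in [15], [16] do not cover it. A convexity criterion also gives neither the $1/k^2$ rate at the threshold nor the floor beyond it. Lemma 1 supplies both, and our hardness result begins exactly at the threshold.

## 3 System Architecture and Preliminary

### 3.1 System Architecture

There are $N\ge2$ clients with losses $f_i$, models $w_i$, and weights $p_i>0$ that sum to one. Each model has $L$ layers. Column $i$ of $W_l\in\mathbb R^{d_l\times N}$ is layer $l$ of $w_i$. Column $i$ of $R_l\in\mathbb R^{N\times N}$ holds the aggregation weights of client $i$ for that layer. The cube is $R=(R_l)_l$, and the regularizer $s_i$ of client $i$ consists of the $i$-th columns of the matrices $W_lR_l$.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. We set $\Pi=\mathrm{diag}(p_i)$, $U=\mathbf 1\mathbf 1^\top/N$ and $P=I-U$.

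### 3.2 The Preliminary

For $\lambda,\beta>0$, the objective in [1, Eq. (9)] is

$$F_{per}(W,R)=F(W)+\lambda H(W,R)+G(R),\tag{1}$$

where $F(W)=\sum_ip_if_i(w_i)$ and

$$H=\sum_l\|W_l(I-R_l)\Pi^{1/2}\|^2,\qquad G=\frac\beta2\sum_l\|(R_l-U)\Pi^{1/2}\|^2.$$

The updates in [1, Eqs. (10), (14)] are

$$\begin{aligned}R^{k+1}&=R^k-\eta_r\nabla_RF_{per}(W^k,R^k),\\ W^{k+1}&=W^k-\eta_w\nabla_WF_{per}(W^k,R^{k+1}).\end{aligned}\tag{2}$$

Given a global minimizer $(W^*,R^*)$, let $\delta_k=F_{per}(W^k,R^k)-F_{per}(W^*,R^*)$. Theorem 1 of [1] asserts, for convex $F$, that

$$\delta_k\le\frac{2\max\{L_w,L_r\}}{k+4}\left(\|W^0-W^*\|^2+\|R^0-R^*\|^2\right),\tag{3}$$

where $L_w,L_r$ are the block smoothness constants defined in Assumption 2 below.

For smooth $F$, objective (1) is never jointly convex. Indeed, for $W\neq0$, the term $H$ vanishes at $(tW,I)$ and at $(0,(1-t)I)$, but has order $t^4$ at their midpoint. The term $F+G$ is $O(t^2)$ at all three points.

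## 4 Global Convergence of Parameter Coaching

### 4.1 Eliminating the Relationship Cube

Put $c=2\lambda/\beta$, $A_0=P\Pi^{1/2}$ and $Q=A_0A_0^\top=P\Pi P$. For one layer, let $X=\sqrt c\,W_l$ and $A=(I-R_l)\Pi^{1/2}$. This layer contributes

$$\tfrac\beta2\left(\|XA\|^2+\|A-A_0\|^2\right)$$

to $\lambda H+G$. The minimum over $A$ is attained at $\hat A=(I+X^\top X)^{-1}A_0$ and equals $\beta\zeta(X)$, where

$$\zeta(X)=\tfrac12\operatorname{tr}\left[Q\left(I-(I+X^\top X)^{-1}\right)\right],\qquad\nabla\zeta(X)=X\hat A\hat A^\top.\tag{4}$$

Hence

$$\phi(W):=\min_RF_{per}(W,R)=F(W)+\psi(W),\qquad\psi(W)=\beta\sum_l\zeta(\sqrt c\,W_l).$$

Our results are expressed through

$$q=\|Q\|_2,\qquad\mu_c=\frac{\lambda q}2,\qquad B=\frac{\beta qL(N-1)}2,\qquad h(t)=t-1-\ln t.$$

For equal client weights, $q=1/N$ and $B<\beta L/2$.

**Lemma 1 (Non-convexity of the coaching penalty).** For all $W,W'$ and all $t\ge1$,

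$$\psi(W')\ge\psi(W)+\langle\nabla\psi(W),W'-W\rangle-\frac{\mu_c}{2t}\|W'-W\|^2-Bh(t).\tag{5}$$

At $t=1$, the lemma says that $\psi+\frac{\mu_c}2\|\cdot\|^2$ is convex. A larger $t$ trades curvature for an additive error, which is only quadratic in $t-1$ near $t=1$. The proof is in Appendix A.

### 4.2 Convergence Analysis

**Assumption 1 (convex).** $F$ is $\mu$-strongly convex for some $\mu\ge0$, and $F_{per}$ has a minimizer. A minimizer always exists when $\mu>0$.

**Assumption 2 (smooth).** $F$ is $L_f$-smooth. For every $k$, $H(\cdot,R^{k+1})$ is $L_1$-smooth and $H(W^k,\cdot)$ is $L_2$-smooth. The learning rates are $\eta_w=1/L_w$ and $\eta_r=1/L_r$, where $L_w=L_f+\lambda L_1$ and $L_r=\beta+\lambda L_2$.

These are the learning rates of [1]. Since $H$ is quartic, no finite $L_1,L_2$ are valid on the whole space, so we require them only along the run. They exist whenever $F$ has bounded sublevel sets, and in particular when $\mu>0$. One may take the maxima of $2\|(I-R_l)\Pi^{1/2}\|_2^2$ and $2\|W_l\|_2^2$ over all layers and over the compact initial sublevel set of $F_{per}$. By induction, no half-step leaves that set.

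Define

$$\chi=\frac{L_r}{\beta\min_ip_i},\qquad M=L_w+(\lambda L_1+\mu_c+\mu)\chi.$$

For $\mu>0$, also define $\kappa=\mu_c/\mu$, $\bar\kappa=\max\{1,\kappa\}$ and $K=M/\mu\ge1$.

**Theorem 1 (Global convergence).** Under Assumptions 1 and 2, the iterates (2) satisfy the following from every initial point.

(i) If $\mu>\mu_c$, then

$$\delta_k\le\left(1-\frac{1-\kappa}K\right)^k\delta_0.$$

(ii) If $\mu>0$, then

$$\delta_k\le Bh(\bar\kappa)+\frac{9KB(\bar\kappa-1)}{k+6K}+\frac{K^2\max\{36\delta_0,54B\}}{(k+6K)^2}.\tag{6}$$

The first two terms vanish when $\mu\ge\mu_c$.

(iii) If $\mu\ge0$ and $\|W^j-W^*\|\le D_0$ for all $j$, then for $k\ge1$,

$$\delta_k\le\min\left\{\frac{\mu_cD_0^2}2,\ \sqrt{2B\mu_c}\,D_0\right\}+\frac{2\chi\delta_0+4MD_0^2}k.$$

Thus accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ rounds above the threshold and $O(\epsilon^{-1/2})$ rounds at it, compared with $O(\epsilon^{-1})$ in (3). If the clients have equal weights and each $f_i$ is $\mu_0$-strongly convex, then $\mu=\mu_0/N$. The condition $\mu\ge\mu_c$ becomes

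$$\lambda\le2\mu_0,$$

whatever the values of $\beta$, $N$, $L$ and the heterogeneity of the data. The proof is in Appendix B.

## 5 Limits of Parameter Coaching

### 5.1 Tightness of the Analysis

The condition $\mu\ge\mu_c$ does not appear in [1]. The next theorem shows that it cannot be weakened.

**Theorem 2 (Lower bounds for KAPC).** Fix $N\ge2$, $L\ge1$, $\lambda,\beta>0$ and $\kappa\ge1$, and put $\mu=\mu_c/\kappa$.

(i) Let $p_i=1/N$ and $d_l\ge N-1$. There are quadratic losses with $\nabla^2F=\mu I$ such that the run from $W^0=0$, $R_l^0=U$ satisfies

$$\delta_k\ge\frac B{8(3k+1)^2}\quad\text{if }\kappa=1,\qquad\delta_k\ge\frac29Bh(\kappa)\quad\text{if }\kappa>1.$$

This holds for every $k$ and all constants allowed by Assumption 2.

(ii) For any client weights and layer sizes, if $\kappa>1$, there are quadratic losses with $\nabla^2F=\mu I$ for which (2) has a fixed point that is not a global minimizer.

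For $\kappa>1$, part (i) contradicts (3), however large $L_1$ and $L_2$ are chosen. Together, Theorems 1 and 2 show that $\delta_k\to0$ for all smooth $\mu$-strongly convex losses and all initial points exactly when $\mu\ge\mu_c$. Throughout that range, the rate is faster than the one in (3). The proof is in Appendix C.

### 5.2 Optimality among Efficient Algorithms

Below the threshold, a good initialization limits the floor. It is then essentially the best possible.

**Theorem 3 (The best achievable error).** Fix $\kappa>1$, and let $F$ be $(\mu_c/\kappa)$-strongly convex.

(i) Under Assumption 2, if $W^0$ minimizes $F$ and $R_l^0=I$, then

$$\limsup_{k\to\infty}\delta_k\le3B(1-1/\kappa)^2.$$

(ii) There is an absolute constant $\epsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm always finds a point whose objective is within $\epsilon_0B(1-1/\kappa)^2$ of the minimum of (1). This holds already for two equally weighted clients, scalar layers, $\lambda=4$, $\beta=8$, and quadratic losses with rational coefficients.

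The initialization in (i) is ordinary local training. Part (ii) shows that $\mu_c$ is a threshold for the optimization problem itself, whichever algorithm is used. The proof is in Appendix D.

## 6 Parameter Coaching with Frozen Regularizers

In [1, Eq. (17)], client $i$ takes gradient steps on

$$f_i(w)+\lambda\|w-s_i\|^2\tag{7}$$

with $s_i$ fixed. This differs from (2), because it omits the dependence of the regularizers on $w_i$.

We analyze the following version. In each round, the server uses all stored models to minimize (1) exactly over cubes with $\mathbf 1^\top R_l=\mathbf 1^\top$. This requires one $N\times N$ matrix inversion per layer. Each client is then selected with probability at least $\pi>0$, conditionally on the past. A selected client takes $E\ge1$ gradient steps on (7), starting from its current model. The other clients keep their models. Define

$$\Psi(W)=\sum_if_i(w_i)+\frac\beta2\sum_l\ln\det\left(I+cPW_l^\top W_lP\right).$$

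**Theorem 4 (Convergence with frozen regularizers).** Let every $f_i$ be $\mu_0$-strongly convex and $L_0$-smooth, with $\mu_0>0$. Let the client learning rate be $1/(L_0+2\lambda)$, and put $\rho=(L_0-\mu_0)/(L_0+2\lambda)$. If $\lambda<4\mu_0$, the procedure above satisfies

$$\mathbb E\,\Psi(W^k)-\min\Psi\le\left(1-\pi(1-\rho^E)\frac{\mu_0-\lambda/4}{\mu_0+2\lambda}\right)^k\left(\Psi(W^0)-\min\Psi\right).$$

If $\lambda>4\mu_0$, there are quadratic losses for which it has a fixed point that does not minimize $\Psi$.

Freezing the regularizers therefore replaces $\phi$ by a log-determinant objective. Compared with the equal-weight case of Theorem 1, it also doubles the admissible range of $\lambda$. The proof is in Appendix E.

## 7 Conclusion

For smooth losses and exact alternating gradient steps, we have determined how much strong convexity guarantees global convergence of KAPC. The worst-case rate is linear above the threshold and of order $1/k^2$ at it. Below it, an error floor is unavoidable in polynomial time unless P = NP. Our upper bounds do not cover non-convex losses, mini-batch gradients, nonnegativity constraints on the cube, or the layer selection method of [1].

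## Appendix A: Proof of Lemma 1

Put $n=N-1$. Fix $X,X'$, let $A,A'$ be the corresponding minimizers $\hat A$, and set $Y=XA$ and $Y'=X'A'$. Write

$$D=X'-X,\qquad\Gamma=A'-A,\qquad\Theta=Y'-Y.$$

A bar denotes a midpoint, as in $\bar Y=(Y+Y')/2$.

*Step 1: the residuals are bounded.* The optimality condition is $A+X^\top Y=A_0$. It gives $Y^\top Y=A^\top(A_0-A)$, so $A^\top A_0$ is symmetric. With $Z=A-A_0/2$, it follows that

$$Y^\top Y+Z^\top Z=\tfrac14A_0^\top A_0\preceq\tfrac q4I.\tag{8}$$

Averaging (8) over the two points yields

$$\bar Y^\top\bar Y+\tfrac14\Theta^\top\Theta+\bar Z^\top\bar Z+\tfrac14\Gamma^\top\Gamma\preceq\tfrac q4I.$$

In particular, $4\bar Y^\top\bar Y\preceq qI-\Gamma^\top\Gamma$. The matrix $\Gamma$ has $A_0$ as a right factor, so its rank is at most $n$. Therefore

$$4\|\bar Y\Gamma^\top\|^2\le q\|\Gamma\|^2-\|\Gamma\Gamma^\top\|^2\le q\|\Gamma\|^2-\|\Gamma\|^4/n.$$

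We can thus write $\|\Gamma\|=\sqrt{nq}\sin\vartheta$ with $\vartheta\in[0,\pi/2]$, and then

$$2\|\bar Y\Gamma^\top\|\le q\sqrt n\sin\vartheta\cos\vartheta.\tag{9}$$

*Step 2: the change in the gradient.* Taking differences in $Y=XA$, $A=A_0-X^\top Y$ and $\nabla\zeta=YA^\top$ gives

$$\Theta=D\bar A+\bar X\Gamma,\qquad\Gamma=-D^\top\bar Y-\bar X^\top\Theta,\qquad\nabla\zeta(X')-\nabla\zeta(X)=\Theta\bar A^\top+\bar Y\Gamma^\top.$$

Consequently,

$$\begin{aligned}\langle\nabla\zeta(X')-\nabla\zeta(X),D\rangle&=\|\Theta\|^2-\langle\bar X^\top\Theta,\Gamma\rangle+\langle\bar Y\Gamma^\top,D\rangle\\&=\|\Theta\|^2+\|\Gamma\|^2+2\langle\bar Y\Gamma^\top,D\rangle\\&\ge\frac{nq}2\left(1-\cos2\vartheta-\frac{\|D\|}{\sqrt n}\sin2\vartheta\right)\\&\ge-\frac{nq}2\left(\sqrt{1+\|D\|^2/n}-1\right).\end{aligned}\tag{10}$$

The first inequality uses (9), and the second is Cauchy–Schwarz.

*Step 3: integration.* Define $y\ge1$ by $\|D\|^2=4ny(y-1)$, so that the square root in (10) equals $2y-1$. Apply (10) to $X$ and $X+sD$, divide by $s$, and integrate over $0<s\le1$. The substitution $z=\sqrt{1+s^2\|D\|^2/n}$ gives

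$$\begin{aligned}\zeta(X')-\zeta(X)-\langle\nabla\zeta(X),D\rangle&\ge-\frac{nq}2\int_1^{2y-1}\frac{z\,dz}{z+1}\\&=-\frac{nq}2\big(2(y-1)-\ln y\big).\end{aligned}$$

The function $2(y-1)-\ln y-y(y-1)/t$ has derivative $(2y-1)(1/y-1/t)$. Its maximum over $y\ge1$ is therefore attained at $y=t$ and equals $h(t)$. Hence

$$\zeta(X')-\zeta(X)-\langle\nabla\zeta(X),D\rangle\ge-\frac q{8t}\|D\|^2-\frac{nq}2h(t).$$

Multiply by $\beta$, put $D=\sqrt c\,(W_l'-W_l)$, and sum over the layers. Since $\beta cq/8=\mu_c/2$, this proves (5). ∎

## Appendix B: Proof of Theorem 1

*One round.* Let $a_k$ and $b_k$ be the decreases of $F_{per}$ in the two half-steps of (2), and put $\Delta_k=a_k+b_k=\delta_k-\delta_{k+1}$. Define

$$e_k=F_{per}(W^k,R^k)-\phi(W^k),\qquad g_k=\nabla_WF_{per}(W^k,R^{k+1}).$$

The function $F_{per}(W^k,\cdot)$ is $L_r$-smooth and $(\beta\min_ip_i)$-strongly convex. The function $F_{per}(\cdot,R^{k+1})$ is $L_w$-smooth. The descent lemma gives

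$$a_k\ge\frac{\|\nabla_RF_{per}(W^k,R^k)\|^2}{2L_r}\ge\frac{e_k}\chi,\qquad b_k\ge\frac{\|g_k\|^2}{2L_w}.\tag{11}$$

For one layer, let $X=\sqrt c\,W_l^k$, $A=(I-R_l^{k+1})\Pi^{1/2}$ and $\mathcal E=A-\hat A$. This layer of $g_k-\nabla\phi(W^k)$ equals

$$\beta\sqrt c\,(XAA^\top-X\hat A\hat A^\top)=\beta\sqrt c\,(X\mathcal EA^\top+X\hat A\mathcal E^\top).$$

Assumption 2 gives $\|A\|_2^2\le L_1/2$, and (8) gives $\|X\hat A\|_2^2\le q/4$. By Cauchy–Schwarz, the squared norm of this layer is at most

$$\beta^2c\left(\frac{L_1}2+\frac q4\right)\left(\|X\mathcal E\|^2+\|\mathcal E\|^2\right).$$

The sum of $\frac\beta2(\|X\mathcal E\|^2+\|\mathcal E\|^2)$ over the layers equals $F_{per}(W^k,R^{k+1})-\phi(W^k)$, which is at most $e_k$. Thus $\|g_k-\nabla\phi(W^k)\|^2\le2(\lambda L_1+\mu_c)e_k$. With (11), we obtain

$$\|\nabla\phi(W^k)\|\le\sqrt{2L_wb_k}+\sqrt{2(\lambda L_1+\mu_c)\chi a_k}\le\sqrt{2(M-\mu\chi)\Delta_k}.\tag{12}$$

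For $t\ge1$, put $\sigma=\mu-\mu_c/t$. Lemma 1 and Assumption 1 give

$$\delta_k\le e_k+\langle\nabla\phi(W^k),W^k-W^*\rangle-\frac\sigma2\|W^k-W^*\|^2+Bh(t).\tag{13}$$

If $\sigma>0$, the two middle terms sum to at most $\|\nabla\phi(W^k)\|^2/(2\sigma)$. Moreover, $e_k\le\chi\Delta_k\le\mu\chi\Delta_k/\sigma$. By (12),

$$\delta_k\le\frac K{1-\kappa/t}\,\Delta_k+Bh(t)\qquad(t\ge1,\ t>\kappa).\tag{14}$$

*Part (i).* Take $t=1$ in (14) and iterate.

*Part (ii).* Take $t=\bar\kappa/(1-s)$ with $0<s\le1/2$. Then $1-\kappa/t\ge s$, and

$$h(t)=h(\bar\kappa)+\frac{\bar\kappa s}{1-s}+\ln(1-s)\le h(\bar\kappa)+2(\bar\kappa-1)s+2s^2.$$

Let $x_k=\delta_k-Bh(\bar\kappa)$. Since $\Delta_k\ge0$, inequality (14) yields

$$x_{k+1}\le\left(1-\frac sK\right)x_k+\frac{2B}K\left((\bar\kappa-1)s^2+s^3\right).$$

Choose $s=3K/j$, where $j=k+6K\ge6$. With $C_1=9KB(\bar\kappa-1)$ and $C_2=K^2\max\{36\delta_0,54B\}$, this gives

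$$x_{k+1}\le\left(1-\frac3j\right)x_k+\frac{2C_1}{j^2}+\frac{C_2}{j^3}.$$

The bound $x_k\le C_1/j+C_2/j^2$ holds at $k=0$. If it holds at $k$, then

$$x_{k+1}\le C_1\frac{j-1}{j^2}+C_2\frac{j-2}{j^3}\le\frac{C_1}{j+1}+\frac{C_2}{(j+1)^2}.$$

This proves (6) by induction.

*Part (iii).* Let $m_0$ denote the minimum in the statement. The choices $t=1$ and $t=1+D_0\sqrt{\mu_c/(2B)}$, together with $h(t)\le t-1$, show that

$$\inf_{t\ge1}\left\{\frac{\mu_cD_0^2}{2t}+Bh(t)\right\}\le m_0.$$

Also, $e_k\le\min\{\delta_0,\chi\Delta_k\}\le\sqrt{\chi\delta_0\Delta_k}$. Now put $x_k=\delta_k-m_0$ and $C=2\chi\delta_0+4MD_0^2$. Inequalities (12) and (13) give $x_k\le\sqrt{C\Delta_k}$.

If $x_k\le0$, there is nothing to prove. Otherwise $x_0\ge\dots\ge x_k>0$, and for each $j<k$,

$$\frac1{x_{j+1}}-\frac1{x_j}=\frac{\Delta_j}{x_jx_{j+1}}\ge\frac1C.$$

Summing gives $x_k\le C/k$. ∎

## Appendix C: Proof of Theorem 2

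*A scalar function.* By continuity, there is $u\in(1/3,1]$ with $4\kappa(3u-1)=(1+u)^3$. Equivalently,

$$\kappa-1=\frac{(1-u)^2(u+5)}{4(3u-1)}.\tag{15}$$

Set $\bar x=\sqrt u$ and

$$b=\bar x\left(1+\frac{4\kappa}{(1+u)^2}\right)=\frac{4u\bar x}{3u-1},\qquad g(x)=\frac{(x-b)^2}{4\kappa}+\frac{x^2}{1+x^2}.$$

These choices give $g'(\bar x)=g''(\bar x)=0$. The polynomial $4\kappa(1+x^2)(g(x)-g(\bar x))$ is a monic quartic with a triple root at $\bar x$, and its roots sum to $2b$. Hence

$$g(x)-g(\bar x)=\frac{(x-\bar x)^3(x-\bar x-\ell)}{4\kappa(1+x^2)},\qquad\ell=\frac{4\bar x(1-u)}{3u-1}\ge0.\tag{16}$$

In particular, $g(x)\ge g(\bar x)$ for $x\le\bar x$. Substituting $x=\bar x+\ell/2$ and using (15) gives

$$g(\bar x)-g(\bar x+\ell/2)=\frac{(\kappa-1)^2}\kappa\cdot\frac{64u^2}{(u+5)^2(u^3+11u^2-5u+1)}.$$

The cubic equals $8u^2+(u-1)(u^2+4u-1)$, which is at most $8u^2$. Also, $(u+5)^2\le36$, and $\ln\kappa\ge1-1/\kappa$ gives $h(\kappa)\le(\kappa-1)^2/\kappa$. Therefore

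$$g(\bar x)-\min g\ge\tfrac29h(\kappa).\tag{17}$$

*Part (i).* Choose $V_l\in\mathbb R^{d_l\times N}$ with $V_l^\top V_l=P$, and let

$$F(W)=\frac\mu2\sum_l\|W_l-bV_l/\sqrt c\|^2.\tag{18}$$

This function separates over the clients. On the plane $W_l=xV_l/\sqrt c$, $R_l=I-aP$, we have

$$F_{per}=B\left[\frac{(x-b)^2}{4\kappa}+x^2a^2+(1-a)^2\right].$$

Its minimum over $a$ is $Bg(x)$. Computing the two gradients shows that (2) preserves this plane. Starting from $x_0=0$ and $a_0=1$, it acts by

$$\begin{aligned}a_{k+1}&=a_k+\alpha\left(1-(1+x_k^2)a_k\right),&\alpha&=\eta_r\beta/N,\\x_{k+1}&=x_k+\gamma\left(b-(1+4\kappa a_{k+1}^2)x_k\right),&\gamma&=\eta_w\mu.\end{aligned}$$

Assumption 2 forces $L_2\ge2x_k^2/(cN)$ and $L_1\ge2a_{k+1}^2/N$. Thus $\alpha(1+x_k^2)\le1$ and $\gamma(1+4\kappa a_{k+1}^2)\le1$. It follows that:

- $a_{k+1}$ is a convex combination of $a_k$ and $1/(1+x_k^2)$;
- $x_{k+1}$ is a convex combination of $x_k$ and $b/(1+4\kappa a_{k+1}^2)$.

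By induction, $0\le x_k\le\bar x$ and $1/(1+u)\le a_k\le1$. Hence $\delta_k\ge B(g(\bar x)-\min g)$, and (17) proves the claim for $\kappa>1$.

Now let $\kappa=1$, so that $\bar x=1$, $b=2$ and $\ell=0$. We claim that $a_k\ge1/(1+x_k^2)$ and $x_k\le2/(1+4a_k^2)$. Both hold at $k=0$. If they hold at $k$, the two convex combinations give

$$\frac1{1+x_k^2}\le a_{k+1}\le a_k,\qquad x_k\le x_{k+1}\le\frac2{1+4a_{k+1}^2},$$

so they hold at $k+1$.

Since $a_1=1$, we have $\gamma\le1/5$. With $z_k=1-x_k\in[0,1]$,

$$z_k-z_{k+1}\le\gamma\left(2-x_k-\frac{4x_k}{(1+x_k^2)^2}\right)=\gamma z_k^3\,\frac{2+x_k+x_k^2}{(1+x_k^2)^2}\le\frac{z_k^3}2.$$

The inequality $(1-y/2)^{-2}\le1+3y$ holds on $[0,1]$ by convexity. It gives $z_{k+1}^{-2}\le z_k^{-2}+3$, and so $z_k^2\ge1/(3k+1)$. By (16), $\delta_k\ge Bz_k^4/8$, which proves the claim.

*Part (ii).* Let $\xi$ be a unit vector with $Q\xi=q\xi$. Use (18) with $V_l=v_l\xi^\top$, where the $v_l$ are unit vectors. On the line $W_l=xV_l/\sqrt c$, equation (4) gives

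$$\phi=\tfrac12\beta qL\,g(x),\qquad\nabla\zeta(xV_l)=\frac{qx}{(1+x^2)^2}V_l.$$

Thus $\nabla\phi$ is parallel to the line and vanishes at $x=\bar x$. This point, with its optimal cube, is fixed by (2). By (17), it is not a global minimizer. ∎

*Remark.* The counterexample in part (i) also applies to other readings of [1]. Its cubes are nonnegative and their columns sum to one, so normalization leaves them unchanged. If the clients instead take steps on (7) with learning rate at most $1/(N\mu+2\lambda)$, then $x_{k+1}$ is a convex combination of $x_k$ and $b/(1+4\kappa a_{k+1})\le\bar x$. The lower bound for $\kappa>1$ therefore persists.

## Appendix D: Proof of Theorem 3

*Part (i).* At the initial point, $H=0$ and $G=\frac\beta2L\operatorname{tr}Q\le B$. Since $\min F_{per}\ge\min F$, we have $\delta_k\le\delta_0\le B$. Combining this with (6) and $h(\kappa)\le\kappa(1-1/\kappa)^2$ gives

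$$\limsup_k\delta_k\le B\min\{1,\kappa(1-1/\kappa)^2\}.$$

Use the second entry when $\kappa\le3$ and the first when $\kappa>3$.

*Part (ii).* Maximum Cut is APX-complete on graphs of degree at most three [21]. Thus there is an absolute rational constant $\theta\in(0,1/9)$ such that, unless P = NP, no polynomial-time algorithm always finds a cut of size at least $(1-9\theta)\mathrm{OPT}$ in such graphs.

Take such a graph on $L$ vertices, none of them isolated. Then $\mathrm{OPT}\ge L/4$. The least number $\nu^*$ of uncut edges satisfies $\nu^*\le\mathrm{OPT}$. Let $S$ be the unsigned incidence matrix, so that

$$\|Sy\|^2=\sum_{\text{edges }ll'}(y_l+y_{l'})^2\le6\|y\|^2.$$

With the stated parameters, $c=\mu_c=1$ and $B=2L$. Write $W_l=(u_l,v_l)$ and $T_l=1+u_l^2+v_l^2$. Equation (4) gives $\psi=\sum_l(u_l-v_l)^2/T_l$.

Fix a rational $z>0$ such that $\omega=2z^2$ satisfies $1<\omega\le\kappa$ and $(1-1/\omega)^2\ge\frac12(1-1/\kappa)^2$. Put

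$$r=\sqrt{\omega-1},\qquad\gamma=\frac{r^2}{8\omega^2},\qquad\epsilon=\frac{\theta\gamma}6,\qquad y_l=u_l-z,\qquad y_l'=v_l+z,$$

and define

$$F=\sum_l\left[\frac{T_l}{2\omega}-\frac{u_l-v_l}z+(y_l')^2\right]+\epsilon\|Sy\|^2.$$

This is a quadratic in $u$ plus a quadratic in $v$, with rational coefficients. It is $(1/\kappa)$-strongly convex and can be built in polynomial time.

Let $s_l=(y_l^2+(y_l')^2)^{1/2}$. Since $s_l^2-r^2=T_l-2z(u_l-v_l)$, completing the square gives

$$\phi=\sum_lJ_l+\epsilon\|Sy\|^2,\qquad J_l=\frac{(s_l^2-r^2)^2}{2\omega T_l}+(y_l')^2.$$

Taking $y'=0$ and $y_l=\pm r$ according to an optimal cut shows that $\min\phi\le4\epsilon r^2\nu^*$.

In the other direction, $\sqrt\omega\ge r$ gives

$$T_l\le1+(s_l+\sqrt\omega)^2\le\frac{1+\omega}{r^2}(s_l+r)^2\le\frac{2\omega}{r^2}(s_l+r)^2.$$

Since $|y_l'|\ge s_l-|y_l|\ge0$ and $2\gamma\le1$, we obtain

$$J_l\ge2\gamma\left[(s_l-r)^2+(s_l-|y_l|)^2\right]\ge\gamma(|y_l|-r)^2.$$

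Given any $(W,R)$, let $\varsigma\in\{\pm1\}^L$ be the signs of $y$, with ties broken arbitrarily. Let $\nu$ be the number of edges that $\varsigma$ leaves uncut. By Cauchy–Schwarz,

$$\begin{aligned}4r^2\nu=\|rS\varsigma\|^2&\le\left(\|Sy\|+\sqrt6\,\|y-r\varsigma\|\right)^2\\&\le\left(\frac1\epsilon+\frac6\gamma\right)\phi(W)\le\frac{1+\theta}\epsilon F_{per}(W,R).\end{aligned}$$

If the optimality gap of $(W,R)$ is at most $4\epsilon r^2\theta L$, it follows that

$$\nu\le(1+\theta)(\nu^*+\theta L)\le\nu^*+9\theta\,\mathrm{OPT}.$$

The cut $\varsigma$ then has size at least $(1-9\theta)\mathrm{OPT}$. Finally,

$$4\epsilon r^2\theta L=\frac{\theta^2L}{12}(1-1/\omega)^2\ge\frac{\theta^2}{48}B(1-1/\kappa)^2.$$

The claim holds with $\epsilon_0=\theta^2/48$. ∎

## Appendix E: Proof of Theorem 4

Let $\Lambda$ denote the log-determinant term of $\Psi$. For one layer, put $X=\sqrt c\,W_lP$.

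*The server step.* The constraint on the cube says that $A=I-R_l$ satisfies $A=PA$. The problem separates over columns, so the $p_i$ do not affect its solution. The server therefore minimizes $\|XA\|^2+\|A-P\|^2$ subject to $A=PA$. The unconstrained minimizer $(I+X^\top X)^{-1}P$ is feasible, because $P$ commutes with $X^\top X$. Differentiating $\Lambda$ now gives

$$\nabla_{W_l}\Lambda=2\lambda W_lP(I+X^\top X)^{-1}P=2\lambda(W_l-W_lR_l).\tag{19}$$

*The curvature of $\Lambda$.* Let $\varphi(x)=\frac12\ln(1+x^2)$, for which $-1/8\le\varphi''\le1$. We use the Daleckii–Krein formula [22, Ch. V]. For symmetric $Z$ and $D$, written in an eigenbasis of $Z$ with eigenvalues $z_i$, it gives

$$\frac{d^2}{dt^2}\operatorname{tr}\varphi(Z+tD)\Big|_{t=0}=\sum_{i,j}\frac{\varphi'(z_i)-\varphi'(z_j)}{z_i-z_j}D_{ij}^2.$$

The quotient means $\varphi''(z_i)$ when $z_i=z_j$, and it always lies in $[-1/8,1]$.

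Apply this to $Z=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, for which $\operatorname{tr}\varphi(Z)=\ln\det(I+X^\top X)$. The map $X\mapsto Z$ is linear and doubles squared norms. Hence the Hessian of $\frac12\ln\det(I+X^\top X)$ has spectrum in $[-1/8,1]$. Since $\beta c=2\lambda$ and $P$ is an orthogonal projection,

$$-\tfrac\lambda4I\preceq\nabla^2\Lambda\preceq2\lambda I.\tag{20}$$

*The client step.* Define

$$m_k(W)=\sum_if_i(w_i)+\Lambda(W^k)+\langle\nabla\Lambda(W^k),W-W^k\rangle+\lambda\|W-W^k\|^2.$$

By (19), $m_k$ is the sum of the client objectives (7) plus a constant. By (20),

$$\Psi(W)\le m_k(W)\le\Psi(W)+\tfrac98\lambda\|W-W^k\|^2.$$

Each client objective is $(\mu_0+2\lambda)$-strongly convex and $(L_0+2\lambda)$-smooth. A gradient step therefore multiplies its optimality gap by at most $\rho$. Summing over the clients and conditioning on the past gives

$$\mathbb E_k\Psi(W^{k+1})\le\Psi(W^k)-\pi(1-\rho^E)\left(\Psi(W^k)-\min m_k\right).\tag{21}$$

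Suppose $\lambda<4\mu_0$. By (20), $\Psi$ is $\sigma$-strongly convex with $\sigma=\mu_0-\lambda/4$. Let $W^\circ$ be its minimizer, and put $\tau=\sigma/(\mu_0+2\lambda)$. Then $\sigma\tau(1-\tau)/2=9\lambda\tau^2/8$. Evaluating $m_k$ at $(1-\tau)W^k+\tau W^\circ$, the quadratic terms cancel and leave

$$\min m_k\le(1-\tau)\Psi(W^k)+\tau\min\Psi.$$

Substituting into (21) and iterating proves the rate.

*Sharpness.* Suppose $\lambda>4\mu_0$. Take unit vectors $v_l$ and $\xi\perp\mathbf 1$, and consider the line $W_l=xv_l\xi^\top/\sqrt c$. On it, $\Lambda=\beta L\varphi(x)$. Let $f_i(w)=\frac{\mu_0}2\|w-b_i\|^2$, with the centers $b_i$ chosen so that $\nabla\Psi=0$ at the point $x=\sqrt3$. By (19), the procedure fixes this point. Since $\varphi''(\sqrt3)=-1/8$, the second derivative of $\Psi$ along the line equals $L(\mu_0-\lambda/4)/c<0$ there. The point is therefore not a minimizer. ∎
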